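# The strength of the feedback optimality condition of order "infinity" in control-affine problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pogodaev and Staritsyn derived from an exact increment formula a feedback necessary optimality condition (FNOC) of order "infinity". We ask which Pontryagin extremals it rejects. The setting is a smooth control-affine problem on a Banach space, with a free endpoint and a polyhedral control set. For one input and an arbitrary extremal, we identify a second-order quantity whose positivity at the zeros of the switching function implies the FNOC, and whose non-negativity at the non-terminal zeros follows from it. For several inputs, we assume Goh's symmetry condition and a one-sided regularity of the extremal. The FNOC then holds if, at every moment, an explicit quadratic function has only one stationary point on the active face of the control set. If there is a second one at a moment when the controlled fields are independent, the FNOC fails after an arbitrarily small quadratic change of the cost. The FNOC implies neither Pontryagin's principle nor the conditions of Goh and Kelley. Without the symmetry, no computable criterion exists: in a certain fixed dimension, it is undecidable whether the zero control of a bilinear problem satisfies the FNOC.

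**Keywords:** Optimal control, Feedback optimality conditions, Exact increment formulas, Singular extremals, Undecidability

## 1 Introduction

The purpose of this paper is to locate a recent optimality condition within the classical hierarchy of optimal control theory. That hierarchy starts with Pontryagin's Maximum Principle (PMP) and continues with second-order tests, such as those of Kelley, Goh, Jacobson and Gabasov–Kirillova [9–12].

Pogodaev and Staritsyn [1, 2] proposed a way around it. They represent the increment of the cost exactly and read off a feedback necessary optimality condition (FNOC). Since their representation generates the variations of all orders, they assign to the FNOC the order "infinity". Examples show that it rejects some extremals of the PMP.

It is natural to ask which ones. Does the FNOC contain the conditions of finite order? Can one tell whether an extremal passes it without solving the feedback loop? We answer these questions for smooth control-affine problems with a polyhedral control set.

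### 1.1 Main ideas

Let $U\subset\mathbb R^m$ be a convex polytope and $I=[0,T]$. Consider the problem
$$
\text{minimize }\ \mathcal I[u]=\ell(x^u(T)),\qquad \dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\quad x(0)=\mathrm x_0,\quad u\in L^\infty(I;U). \tag{P}
$$
Fix a reference control $\bar u$ with trajectory $\bar x$ and flow $\bar\Phi$. Its *super-adjoint* is $\bar{\boldsymbol p}_t=\ell\circ\bar\Phi_{t,T}$. Put
$$
\sigma_i(t,\mathrm x)=D\bar{\boldsymbol p}_t(\mathrm x)f_i(\mathrm x),\qquad \sigma^u(t)=\sigma(t,x^u(t)),\qquad \bar\sigma=\sigma^{\bar u}.
$$
The exact increment formula of [1] reads
$$
\mathcal I[u]-\mathcal I[\bar u]=\int_I\sigma^u\cdot(u-\bar u)\,dt. \tag{1.1}
$$
Write $U[q]$ for the face of $U$ on which $\mathrm u\mapsto q\cdot \mathrm u$ is minimal. A *comparison control* is a solution $u$ of
$$
u(t)\in U[\sigma^u(t)]\quad\text{for a.a. }t. \tag{1.2}
$$
The control $\bar u$ *satisfies the FNOC* [1, Sections 2.6 and 4.2.6] if $\bar u(t)\in U[\sigma^u(t)]$ a.e. for every comparison control $u$. By (1.1), this means that no comparison control is cheaper than $\bar u$.

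The control $\bar u$ is an *extremal* if it satisfies the PMP, that is, $\bar u(t)\in U[\bar\sigma(t)]$ a.e. An extremal is itself a solution of (1.2), so the FNOC can reject it only when another solution branches off from it. We study this branching through the identity
$$
\dot\sigma^u=a+Mu-M^{\intercal}\bar u,
$$
where the vector $a$ and the $m\times m$ matrix $M$ involve only two derivatives of $\bar{\boldsymbol p}$. The results are as follows.

1. Let $U=[-1,1]$ and let $\bar u$ be any extremal. The FNOC holds if $|\dot{\bar\sigma}|+2M>0$ at all zeros of $\bar\sigma$ in $[0,T)$. It fails if this quantity is negative at one of them (Theorem 3.1).

2. For several inputs, assume Goh's condition and a one-sided regularity of the extremal. The role of the above inequality is then played by the uniqueness of a stationary point in a quadratic program with at most $m$ variables. Uniqueness is sufficient for the FNOC. For independent controlled fields it is also necessary, up to arbitrarily small changes of $\ell$ (Theorem 4.1).

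3. In $\mathbb R^n$, every extremal with symmetric $M$ and independent controlled fields passes the FNOC once a large terminal penalty is added to the cost (Corollary 4.5). The FNOC implies neither the PMP nor the conditions of Kelley and Goh (Examples 4.6, 4.7 and 5.1).

4. Without Goh's condition, the FNOC is undecidable in a fixed dimension. This happens in a class of bilinear problems where optimality itself is elementary to check (Theorem 5.2).

### 1.2 Plan of the paper. Contribution and earlier work

Section 2 collects the tools. Sections 3, 4 and 5 treat one input, several inputs under Goh's condition, and several inputs without it. The construction behind Theorem 5.2 is placed in Appendix A.

Feedback optimality conditions were developed by Dykhta [5, 6]. His principle is formulated with the ordinary adjoint, and we make no claims about it. Formula (1.1) has been extended to evolution equations in [3, 4]. It is known that improvement procedures of a related type can discard singular controls violating a second-order condition [7, 8]. The contribution of this paper is to bound the strength of the FNOC from both sides, to find the criterion for several inputs, and to prove that no computable criterion covers all cases. Borrowed techniques are credited where they are used.

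### 1.3 Notation and conventions

| Symbol | Meaning |
|---|---|
| $F[q]$ | The set of minimizers of $\mathrm u\mapsto q\cdot\mathrm u$ on a polytope $F$ |
| $\operatorname{ri}F$, $\operatorname{aff}F$, $\operatorname{lin}F$ | Relative interior, affine hull, and the subspace parallel to it |
| $\mathfrak L_i\phi=D\phi\, f_i$ | Lie derivative along $f_i$ |
| $\operatorname{Sign}\sigma$ | The set of $s\in[-1,1]^m$ with $s_i=\operatorname{sign}\sigma_i$ whenever $\sigma_i\ne0$ |
| $\xi^+$, $\mathbf 1$ | Componentwise positive part, and the vector of ones |

The letter $C$ denotes constants that may change from line to line. Since a polytope $F$ has finitely many vertices,
$$
F[q']=\big(F[q]\big)[q'-q]\subset F[q]\quad\text{for all $q'$ sufficiently close to $q$.} \tag{1.3}
$$

## 2 Control-affine setup

The following assumption is in force throughout.

> **Assumption (A1).**
> - The state space $\mathcal X$ is a real Banach space.
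> - The maps $f_0,\dots,f_m$ and $\ell$ are of class $C^3$, with derivatives bounded on bounded sets.
> - The fields $f_i$ are globally Lipschitz.

In examples, running costs and time are treated as additional states. Polynomial data are cut off outside a large ball containing all trajectories.

**Remark 2.1 (Mean-field problems).** Consider the nonlocal continuity equation of [1, Section 3] with control-affine dynamics, fields $\int K_i(\mathrm x,\mathrm y)\,d\mu(\mathrm y)$ and cost $\iint L\,d\mu\,d\mu$, where $K_i,L\in C_b^\infty$. Write $\mu_t=(\mathrm{id}+X_t)_\sharp\vartheta$. Then $X_t$ solves a system of the form (P) in $C_b(\mathbb R^n;\mathbb R^n)$, with
$$
f_i(X)(z)=\int K_i\big(z+X(z),z'+X(z')\big)\,d\vartheta(z').
$$
This system satisfies (A1) and has the same comparison controls. Theorems 3.1 and 4.1 therefore apply to such problems.

### 2.1 Dynamics of the switching function

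For $1\le i,j\le m$, define
$$
a_i(t,\cdot)=(\mathfrak L_0\mathfrak L_i-\mathfrak L_i\mathfrak L_0)\,\bar{\boldsymbol p}_t,\qquad M_{ij}(t,\cdot)=\mathfrak L_j\mathfrak L_i\,\bar{\boldsymbol p}_t,
$$
and abbreviate $a(t)=a(t,\bar x(t))$, $M(t)=M(t,\bar x(t))$. In terms of the first and second adjoints $\bar p=D\bar{\boldsymbol p}_t(\bar x)$ and $\bar P=D^2\bar{\boldsymbol p}_t(\bar x)$,
$$
M_{ij}(t)=\bar P(f_i,f_j)+\bar p\,Df_i\,f_j,\qquad M_{ij}(t)-M_{ji}(t)=\bar p\,[f_j,f_i].
$$
Thus the symmetry of $M(t)$ is Goh's condition.

**Lemma 2.2.** *The maps $a$ and $M$ are Lipschitz on bounded subsets of $I\times\mathcal X$. For every control $u$, formula (1.1) holds, and*
$$
\dot\sigma^u=a(t,x^u)+M(t,x^u)\,u-M(t,x^u)^{\intercal}\bar u\quad\text{a.e.} \tag{2.1}
$$
*Suppose that $u=\bar u$ on $[0,s]$, and put $y(t)=\int_s^t(u-\bar u)$, $Y(t)=\max_{[s,t]}|y|$. Then, on $[s,T]$,*
$$
\sigma^u=\bar\sigma+M(t)y+\varrho,\qquad \varrho(s)=0,\quad|\dot\varrho|\le CY. \tag{2.2}
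$$

**Proof.** By (A1), $\bar{\boldsymbol p}_t$ is $C^3$, with derivatives bounded on bounded sets uniformly in $t$. With $\bar u_0\equiv u_0\equiv1$, it satisfies the transport equation
$$
\bar{\boldsymbol p}_t=\ell+\int_t^T\sum_{j=0}^m\bar u_j(\tau)\,\mathfrak L_j\bar{\boldsymbol p}_\tau\,d\tau .
$$
Differentiating twice in $\mathrm x$ gives the Lipschitz claim. At common Lebesgue points of $u$ and $\bar u$, the chain rule yields
$$
\frac d{dt}\bar{\boldsymbol p}_t(x^u)=\sigma^u\cdot(u-\bar u),\qquad
\dot\sigma_i^u=\sum_{j=0}^m\big(u_j\,\mathfrak L_j\mathfrak L_i\bar{\boldsymbol p}_t-\bar u_j\,\mathfrak L_i\mathfrak L_j\bar{\boldsymbol p}_t\big)(x^u).
$$
These identities give (1.1) and (2.1).

Integration by parts bounds $\int_s^t\sum_i(u_i-\bar u_i)f_i(\bar x)$ by $CY(t)$. Grönwall's lemma then gives
$$
\|x^u(t)-\bar x(t)\|\le CY(t). \tag{2.3}
$$
Subtract from (2.1) the same identity for $u=\bar u$. The result is $\dot\sigma^u-\dot{\bar\sigma}=M(t)\dot y+O(Y)$. Since $M(\cdot)$ is Lipschitz, (2.2) follows. ∎

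### 2.2 Continuation and uniqueness of comparison controls

The first lemma repeats the fixed-point argument of [1, Section 4.2.6].

**Lemma 2.3.** *A control satisfying (1.2) on $[0,s]$ coincides there with a comparison control.*

**Proof.** Its admissible extensions to $I$ form a convex weak\* compact set $\mathcal U_s$. Estimate (2.3) is valid for any pair of controls, so $u\mapsto\sigma^u$ is continuous from $\mathcal U_s$ to $C(I;\mathbb R^m)$. Hence the map $u\mapsto\operatorname{argmin}_{w\in\mathcal U_s}\int_I\sigma^u\cdot w$ has a closed graph and non-empty convex values. The Kakutani–Fan theorem provides a fixed point, which satisfies (1.2). ∎

To disprove the FNOC, it is therefore enough to violate it on a short interval. To prove it, we use the next lemma.

**Lemma 2.4.** *Let $\bar u$ be an extremal, and let $u$ be a comparison control equal to $\bar u$ on $[0,s]$. Suppose that there are a closed convex cone $K$ and $\delta>0$ such that:*

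- *$u-\bar u\in K$ a.e. on $[s,s+\delta]$;*
- *$M(t)$ is symmetric on the span of $K$ for $t\in[s,s+\delta]$;*
- *$\xi\cdot M(s)\xi>0$ for $\xi\in K\setminus\{0\}$.*

*Then $u=\bar u$ a.e. in a right neighborhood of $s$.*

**Proof.** Adding the minimum conditions for $u$ and $\bar u$ gives $(\sigma^u-\bar\sigma)\cdot\dot y\le0$. Moreover, $y(t)\in K$. We substitute (2.2) and integrate by parts:
$$
0\ge\tfrac12\,y(t)\cdot M(t)y(t)+\varrho(t)\cdot y(t)-\int_s^t\Big(\tfrac12\,y\cdot\dot My+\dot\varrho\cdot y\Big)\ge c|y(t)|^2-C(t-s)Y(t)^2 .
$$
Here $c>0$ and $t$ is close to $s$. Maximizing over $[s,t]$, we get $cY^2\le C(t-s)Y^2$. Hence $Y=0$ near $s$. ∎

### 2.3 Quadratic changes of the cost

Let $Q$ be a continuous symmetric bilinear form on $\mathcal X$, and put
$$
\ell_Q(\mathrm x)=\ell(\mathrm x)+\tfrac12Q\big(\mathrm x-\bar x(T),\mathrm x-\bar x(T)\big).
$$
Replacing $\ell$ by $\ell_Q$ does not change $\bar p$ or $\bar\sigma$, so an extremal remains an extremal. The matrix $M(t)$ becomes
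$$
M_{ij}(t)+Q\big(e_i(t),e_j(t)\big),\qquad e_i(t)=D\bar\Phi_{t,T}(\bar x(t))\,f_i(\bar x(t)). \tag{2.4}
$$
If the vectors $f_1(\bar x(s)),\dots,f_m(\bar x(s))$ are independent, so are the $e_i(s)$. In that case every small symmetric perturbation of $M(s)$ is produced by a small $Q$.

## 3 Single-input setup

Let $U=[-1,1]$. By (2.1), the derivative $\dot{\bar\sigma}=a(t)$ is continuous. Put
$$
Z=\{t\in[0,T):\bar\sigma(t)=0\},\qquad\Lambda(t)=|\dot{\bar\sigma}(t)|+2M(t).
$$
No structure is imposed on the extremal. In particular, singular arcs and chattering are allowed.

**Theorem 3.1 (FNOC for one input).** *Assume (A1), and let $\bar u$ be an extremal.*

1. *If $\Lambda>0$ on $Z$, then $\bar u$ is the only comparison control, and the FNOC holds.*
2. *If $\Lambda(s)<0$ for some $s\in Z$, then the FNOC fails.*

**Proof.** **1.** Let $u$ be a comparison control, and let $s$ be the largest time such that $u=\bar u$ a.e. on $[0,s]$. Suppose that $s<T$.

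If $s\notin Z$, then $\sigma^u$ and $\bar\sigma$ have the same strict sign near $s$. If $s\in Z$ and $M(s)>0$, Lemma 2.4 applies with $K=\mathbb R$. If $s\in Z$ and $M(s)\le0$, then $|a(s)|>2|M(s)|$. By (2.1) and $|u-\bar u|\le 2$, both $\sigma^u$ and $\bar\sigma$ then have the sign of $a(s)$ just after $s$. In every case $u=\bar u$ beyond $s$, a contradiction.

**2.** Choose $\delta>0$ with $s+\delta<T$ and $\Lambda<0$ on $[s,s+\delta]$.

Suppose first that $\bar\sigma\not\equiv0$ on this interval. Move $s$ to the left end of a component of the set where $\bar\sigma\ne0$. By symmetry, assume that $\bar\sigma>0$, and hence $\bar u=-1$, just after $s$. Let $u=\bar u$ before $s$ and $u=1$ after $s$. Then $\dot\sigma^u\le\Lambda(s)+o(1)<0$, so $\sigma^u<0$ just after $s$. There $u$ satisfies (1.2), while $\bar u\notin U[\sigma^u]$.

Suppose now that $\bar\sigma\equiv0$ on $[s,s+\delta]$, so that $a=0$ and $M<0$ there. Move $s$ to an interior Lebesgue point of $\bar u$. By symmetry, assume $\bar u(s)<1$, and define $u$ as before. Then
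$$
\sigma^u(t)=M(s)\big(1-\bar u(s)\big)(t-s)+o(t-s)<0
$$
just after $s$. Again $u$ satisfies (1.2), and $\bar u\ne1$ on a set of positive measure in every right neighborhood of $s$. Lemma 2.3 completes the proof in both cases. ∎

**Remark 3.2 (Meaning of $\Lambda$).** On a singular arc, $\Lambda\ge0$ is the condition of Jacobson and Gabasov–Kirillova [11, 12]. At an isolated switching time $s$, delaying the switch by $h$ changes the cost by $\Lambda(s)h^2+o(h^2)$. For a simple zero of $\bar\sigma$, the two cases of the theorem are the crossing and repelling cases of Filippov's theory [13]. Thus, outside the borderline case, the FNOC rejects an extremal exactly when a single needle variation improves it at second order.

## 4 Multi-input setup

### 4.1 The criterion

Let $\bar u$ be an extremal, and let $F_s=U[\bar\sigma(s)]$ be its *active face* at time $s$.

> **Assumption (A2).** For each $s\in[0,T)$ there is $\delta>0$ such that:
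> - $\bar u$ has an essential right limit $\bar u(s+)$, and for a.a. $t\in(s,s+\delta)$ the value $\bar u(t)$ lies in the smallest face of $U$ containing $\bar u(s+)$;
> - $M(t)$ is symmetric on $\operatorname{lin}F_s$ for $t\in[s,s+\delta]$.

The first item holds for finite concatenations of bang arcs and continuous non-saturated singular arcs. The second is automatic if $f_1,\dots,f_m$ commute, or if $\dim F_s\le1$.

Define a quadratic function on $F_s$ by
$$
\psi_s(\mathrm u)=\dot{\bar\sigma}(s+)\cdot w+\tfrac12\,w\cdot M(s)w,\qquad w=\mathrm u-\bar u(s+).
$$
The right derivative $\dot{\bar\sigma}(s+)$ exists by (2.1). A point of a face $G\subset F_s$ is *stationary on $G$* if it satisfies the first-order condition for a minimum of $\psi_s$ on $G$. Applying (1.3) twice gives $\bar u(t)\in F_s[\dot{\bar\sigma}(s+)]$ for a.a. $t$ just after $s$. Hence $\bar u(s+)$ is always stationary on $F_s$.

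**Theorem 4.1 (FNOC for several inputs).** *Assume (A1), and let $\bar u$ be an extremal satisfying (A2).*

1. *If, for every $s\in[0,T)$, the point $\bar u(s+)$ is the only stationary point of $\psi_s$ on $F_s$, then $\bar u$ is the only comparison control, and the FNOC holds.*
2. *Suppose that, for some $s\in[0,T)$, there is another stationary point and the vectors $f_1(\bar x(s)),\dots,f_m(\bar x(s))$ are linearly independent. Then there are arbitrarily small forms $Q$ such that the FNOC fails for the cost $\ell_Q$.*

If $\bar u(s+)\in\operatorname{ri}F_s$, the criterion says that $M(s)$ is positive definite on $\operatorname{lin}F_s$. At a simultaneous switching, it involves the whole face.

In the next two subsections, $s$ is fixed and control values are measured from $\bar u(s+)$. We write
$$
F=F_s,\qquad q=\dot{\bar\sigma}(s+),\qquad M=M(s),\qquad g(w)=q+Mw,\qquad\psi=\psi_s .
$$
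Thus $0\in F[q]$, and $w$ is stationary on $G$ if and only if $w\in G[g(w)]$. If $u=\bar u$ on $[0,s]$, then (2.1) becomes
$$
\dot\sigma^u(t)=g(u(t))+o(1)\quad\text{as }t\downarrow s. \tag{4.1}
$$

### 4.2 Absence of branching

**Proof of Theorem 4.1(1).** Let $u$ be a comparison control equal to $\bar u$ on $[0,s]$, where $s<T$. It suffices to show that the equality extends beyond $s$.

**1.** By (1.3), $u(t)\in F$ just after $s$. Hence the average $w(t)=(t-s)^{-1}\int_s^tu$ lies in $F$. Integrating (4.1) and using (1.3) again, we obtain
$$
u(t)\in F\big[g(w(t))+o(1)\big]. \tag{4.2}
$$
The function $\gamma(w)=\max_{\xi\in F}g(w)\cdot(w-\xi)$ is continuous and vanishes only at stationary points. Every minimizer of $\psi$ is stationary. Consequently, both $\gamma$ and $\psi$ are positive on $F\setminus\{0\}$. Since $(t-s)\dot w=u-w$ and $M$ is symmetric on $\operatorname{lin}F$, (4.2) gives
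$$
(t-s)\frac d{dt}\psi(w)=g(w)\cdot(u-w)\le-\gamma(w)+o(1).
$$

Fix $\eta>0$. There are $c,\delta>0$ such that the right-hand side is at most $-c$ whenever $t<s+\delta$ and $\psi(w(t))\ge\eta$. Suppose that $\psi(w(t_1))>\eta$ for some $t_1<s+\delta$. Going backward in time, we get
$$
\psi(w(t))\ge\eta+c\log\frac{t_1-s}{t-s}\quad\text{on }(s,t_1].
$$
This is impossible because $\psi$ is bounded on $F$. Hence $w(t)\to0$ as $t\downarrow s$.

**2.** Now (4.2) and (1.3) give $u(t)\in F[q]$ just after $s$. Let $K$ be the polyhedral cone generated by $F[q]$. The smallest face $E$ containing $0$ lies in $F[q]$, and $0\in\operatorname{ri}E$, so $-E\subset K$. By (A2), $u-\bar u\in K$ just after $s$.

For $\xi\in F[q]\setminus\{0\}$ we have $q\cdot\xi=0$, and therefore $\xi\cdot M\xi=2\psi(\xi)>0$. Lemma 2.4 applies. ∎

**Remark 4.2 (Fictitious play).** Up to the term $o(1)$, relation (4.2) says that $u$ is a best response to its own past average. Step 1 is the potential argument for fictitious play [15], used backward in time.

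### 4.3 Chains of sliding modes

A second stationary point suggests a comparison control that slides along a face. If this face also contains $\bar u$, the sliding does not change the cost and so does not violate the FNOC. We therefore need several successive slidings.

A stationary point $w$ on $G$ is *regular* if $w\in\operatorname{ri}G'$, where $G'=G[g(w)]$, and the form $M$ is non-degenerate on $\operatorname{lin}G'$. By (1.3), such a point persists, with the same $G'$, under small changes of $M$.

A *chain* is a sequence of faces $F=G_0\supseteq G_1\supseteq\dots\supseteq G_r$ such that $G_k=G_{k-1}[g(w_k)]$ for a regular stationary point $w_k$ on $G_{k-1}$. It is *escaping* if $0\notin G_r$.

**Lemma 4.3.** *If an escaping chain exists, the FNOC fails.*

**Proof.** Let $u=\bar u$ on $[0,s]$ and $s_0=s$. Suppose that $u$ satisfies (1.2) up to a time $s_{k-1}$ close to $s$, and that $U[\sigma^u(s_{k-1})]=G_{k-1}$.

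Choose $u\in\operatorname{aff}G_k$ so that the right-hand side of (2.1) is orthogonal to $\operatorname{lin}G_k$. This is the equivalent control of sliding-mode theory [14]. By non-degeneracy, for $t>s$ and $(t,\mathrm x)$ near $(s,\bar x(s))$ it is a well-defined feedback, measurable in $t$ and Lipschitz in $\mathrm x$. Its values are close to $w_k$, and hence lie in $G_k$. We continue the trajectory with this feedback.

Along the continuation, $\dot\sigma^u$ is close to $g(w_k)$ and orthogonal to $\operatorname{lin}G_k$. The same is true of its average over $[s_{k-1},t]$. By (1.3),
$$
U[\sigma^u(t)]=G_{k-1}\big[\sigma^u(t)-\sigma^u(s_{k-1})\big]=G_k
$$
on a short interval $(s_{k-1},s_k]$. Thus (1.2) holds up to $s_k$.

On the last interval, $\bar u(t)$ is close to $0\notin G_r$, so $\bar u(t)\notin U[\sigma^u(t)]$. It remains to apply Lemma 2.3. ∎

**Lemma 4.4.** *If $\psi$ has a non-zero stationary point on $F$, then an arbitrarily small symmetric perturbation of $M$ produces an escaping chain.*

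**Proof.** **1.** We first show how to make a stationary point regular. Let $w\ne0$ be stationary on a face $G$, and let $G'$ be the smallest face containing $w$. Assume that
$$
0\notin G'\quad\text{or}\quad w\cdot Mw\ne0. \tag{4.3}
$$
Choose $\nu$ with $G[\nu]=G'$ and a symmetric matrix $S$ with $Sw=\nu$. Let $\Pi$ be the orthogonal projector onto $w^\perp$. Replace $M$ by $M+\varepsilon S+\varepsilon'\Pi$, where $\varepsilon>0$ is small. This adds $\varepsilon\nu$ to $g(w)$, so that now $G[g(w)]=G'$.

The determinant of the new form on $\operatorname{lin}G'$ is a polynomial in $\varepsilon'$. If $0\notin G'$, then $0\notin\operatorname{aff}G'$, since $G'$ is a face of $F\ni0$. In this case $w\notin\operatorname{lin}G'$, and $\Pi$ is positive definite on $\operatorname{lin}G'$. If $0\in G'$, the leading coefficient of the polynomial is $w\cdot(M+\varepsilon S)w/|w|^2\ne0$. In both cases the polynomial is non-zero, so $w$ is regular for arbitrarily small $\varepsilon'$.

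**2.** Suppose that $\xi\cdot M\xi\le0$ for some $\xi\in F[q]\setminus\{0\}$. After replacing $M$ by $M-\varepsilon\,\mathrm{id}$, the minimum of $\psi$ on $F$ is negative. A minimizer $w$ satisfies
$$
g(w)\cdot w=2\psi(w)-q\cdot w<0,
$$
so $0\notin F[g(w)]$. Step 1 gives an escaping chain of length one.

**3.** We may now assume that
$$
\xi\cdot M\xi>0\quad\text{for all }\xi\in F[q]\setminus\{0\}. \tag{4.4}
$$
This property survives small perturbations. It implies (4.3) for every non-zero stationary point on any face. Indeed, if $0\in G'$, then $q\cdot w+w\cdot Mw=0$, and by (4.4) the two terms cannot both vanish.

Step 1 thus gives a chain with $w_1\ne0$. Suppose that we have a chain of length $k$ with $w_k\neq0$ and $0\in G_k$. The stationary points on $G_k$ are the zeros of
$$
\Theta(w)=w-\operatorname{pr}_{G_k}\big(w-g(w)\big),\qquad w\in\operatorname{lin}G_k,
$$
where $\operatorname{pr}$ is the metric projection. The map $\Theta-\mathrm{id}$ is bounded, so $\Theta$ has degree $1$ on large balls. Near $w_k$ it is affine and invertible, so the index of $w_k$ is $\pm1$.

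The index of the zero $w=0$ is $1$. To see this, deform $M$ through $M_\theta=(1-\theta)M+\theta\,\mathrm{id}$. By (1.3), a zero $w$ close to $0$ lies in $G_k[q]\subset F[q]$, uniformly in $\theta\in[0,1]$. Stationarity gives $w\cdot M_\theta w\le0$, so $w=0$ by (4.4). At $\theta=1$ we have $\Theta=\mathrm{id}$.

Since $1\pm1\ne1$, there is a third stationary point $w_{k+1}$ on $G_k$. By non-degeneracy, it does not lie in $\operatorname{ri}G_k$. We make it regular by a perturbation so small that the existing chain persists. This extends the chain by a proper face of $G_k$.

The dimension drops at each extension, and a zero-dimensional $G_k=\{w_k\}$ does not contain $0$. Hence the process ends with an escaping chain. ∎

**Proof of Theorem 4.1(2).** By (2.4), the perturbation in Lemma 4.4 is produced by an arbitrarily small $Q$. Lemma 4.3 then applies to the cost $\ell_Q$. ∎

The index count above is of the same kind as the oddness theorem for equilibria of games [16].

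### 4.4 Comparison with the classical conditions

**Corollary 4.5.** *Assume (A1) with $\mathcal X=\mathbb R^n$. Let $\bar u$ be any extremal along which $M(t)$ is symmetric and $f_1,\dots,f_m$ are linearly independent. Then, for all large $\kappa$, $\bar u$ satisfies the FNOC for the cost $\ell+\kappa|\mathrm x-\bar x(T)|^2$.*

**Proof.** By (2.4) and compactness of $I$, the new matrices $M(t)$ are positive definite for large $\kappa$. Lemma 2.4 with $K=\mathbb R^m$ shows that $\bar u$ is the only comparison control. ∎

The penalty changes neither the adjoint $\bar p$ nor the cost of any control with endpoint $\bar x(T)$. A violation of Kelley's condition, or of any other necessary condition for the fixed-endpoint problem, therefore persists while the FNOC becomes true.

**Example 4.6 (Kelley's condition).** Minimize $2x(1)^2-\int_0^1x^2dt$ subject to $\dot x=u\in[-1,1]$, $x(0)=0$. The control $\bar u=0$ is a singular extremal with $M(t)=2(1+t)$, so the FNOC holds. Kelley's condition fails, and every other control with $x(1)=0$ is strictly better.

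**Example 4.7 (PMP).** With the same dynamics, minimize $\int_0^1u\,(x-t/2)\,dt$. For $\bar u=0$ we have $\sigma=\mathrm x-t/2$. Thus $\bar\sigma=-t/2$, and the PMP fails. Along a comparison control, $\dot\sigma^u\in-\operatorname{Sign}\sigma^u-\tfrac12$, which forces $\sigma^u\equiv0$. The FNOC holds. Stalls of this type are familiar from nonlocal improvement methods, cf. [7].

## 5 Setup without Goh's condition

For an arbitrary $m\times m$ matrix $M$, consider the bilinear problem
$$
\text{minimize }\int_0^1u\cdot Mx\,dt,\qquad\dot x=u\in[-1,1]^m,\quad x(0)=0. \tag{$P_M$}
$$
The control $\bar u=0$ is an extremal, with $\sigma=M\mathrm x$ and $M(t)\equiv M$. It is optimal if and only if $M$ is symmetric and positive semidefinite. Indeed, for symmetric $M$ the cost is $\frac12x(1)\cdot Mx(1)$, and otherwise small closed loops give costs of both signs.

The FNOC holds for $\bar u=0$ if and only if the relay system
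$$
\dot\sigma\in-M\operatorname{Sign}\sigma \tag{5.1}
$$
has no non-zero solution with $\sigma(0)=0$.

**Example 5.1 (Goh's condition).** If $M+M^\intercal$ is positive semidefinite, then $\frac d{dt}|\sigma|_1=-u\cdot Mu\le0$ along comparison controls. The FNOC holds whatever the antisymmetric part of $M$ is.

Fix disjoint recursively enumerable sets $A,B\subset\mathbb N$ that are recursively inseparable, that is, no decidable set contains $A$ and misses $B$.

**Theorem 5.2 (Undecidability of the FNOC).** *There are $m\in\mathbb N$ and rational $m\times m$ matrices $M^0,M^1$ such that, for $M_n=M^0+2^{-n}M^1$ and $\bar u=0$:*

1. *if $n\in A$, the FNOC fails in $(P_{M_n})$;*
2. *if $n\in B$, the FNOC holds in $(P_M)$ for all $M$ in a neighborhood of $M_n$.*

*In particular, no algorithm decides from a rational $m\times m$ matrix $M$ whether $\bar u=0$ satisfies the FNOC in $(P_M)$.*

The proof is given in Appendix A.

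**Remark 5.3 (Limits of Theorem 4.1).** Theorem 4.1 has no computable analog for non-symmetric $M$. A decidable condition that implies the FNOC, and whose violation implies failure for arbitrarily close matrices, would separate $A$ from $B$.

Nor can an algorithm settle the borderline case of Theorem 4.1. Multiply the integrand of $(P_M)$ by $|x|^{2k}$, $k\ge1$. The signs of the components of $\sigma$ do not change, so the FNOC is unaffected and remains undecidable. In the new problem $M(t)\equiv0$, Assumption (A2) holds, and all variations of the cost up to order $2k+1$ vanish.

**Remark 5.4 (Related undecidability results).** Gamarnik and Katz [17] proved that attraction to the origin from a given initial state is undecidable for the Skorokhod problem, with the dimension as part of the input. Stability is undecidable for saturated linear systems [18] and for polynomial vector fields [19, 20]. These results concern long-time behavior, whereas Theorem 5.2 concerns uniqueness at the initial moment. We borrow the use of a cyclic clock from [17], the simulation of a machine by a piecewise linear recursion from [18, 21], and the compression of an infinite computation into finite time from [22].

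## 6 Conclusions

### 6.1 Summary. Scope and limitations

The exact increment formula contains the variations of all orders. On an extremal, however, the FNOC uses it only to test whether the feedback loop can branch. For one input, and for several inputs under (A2) with independent controlled fields, this is decided by second-order data outside borderline cases. Without Goh's condition, and also in the borderline case for many inputs, it cannot be decided by any algorithm.

### 6.2 Descent methods

An extremal satisfying the hypothesis of Theorem 3.1(1) or 4.1(1) is a fixed point of the feedback descent method of [1], however ties are resolved. By Corollary 4.5, such fixed points need not be local minima. It is therefore useful to supplement the FNOC with the classical tests. When an escaping chain exists, the proof of Lemma 4.3 constructs an improving control explicitly.

### 6.3 Open questions

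We have not tried to minimize the dimension in Theorem 5.2, and the least such $m$ is unknown. We also do not know whether the first item of (A2) can be dropped for several inputs, as it can for one.

## Appendix A. Proofs related to Section 5

The notation of this appendix is independent of Sections 2–4.

The system we construct contains a slow oscillator. In each half-turn, the oscillator loads an input into a group of registers. A fast clock then drives these registers through an infinite computation in finite time. Acceptance slightly increases the amplitude of the oscillator, and rejection slightly decreases it.

### A.1 Relay systems

We write solutions of (5.1) as $\dot\sigma=-Ms$ with measurable $s\in\operatorname{Sign}\sigma$. Solutions are preserved by $\sigma\mapsto-\sigma$ and by the rescalings $\sigma(\theta t)/\theta$, $\theta>0$. They are also preserved by locally uniform limits, since the identity $s\cdot\sigma=|\sigma|_1$ passes to weak\* limits of $s$.

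Call $M$ *stable* if every solution on $[0,\infty)$ satisfies $\inf_t|\sigma(t)|=0$.

**Lemma A.1.** *Let $M$ be stable. There are $\delta,\tau>0$ with the following property. Let $a=|\sigma(0)|>0$, and suppose that*
$$
\sigma(t)=\sigma(0)-\int_0^tMs+e(t),\qquad s\in\operatorname{Sign}\sigma,\qquad|e|\le\delta a\quad\text{on }[0,\tau a].
$$
*Then $|\sigma(t)|\le a/2$ for some $t\le\tau a$. Moreover, for all matrices close to $M$, no solution of (5.1) leaves the origin.*

**Proof.** By rescaling, take $a=1$. Counterexamples with $\delta=1/k$ and $\tau=k$ would converge, along a subsequence, to a solution with $|\sigma|\ge1/2$ on $[0,\infty)$. This proves the first claim.

That claim applies to the exact solutions for any matrix close to $M$. Iterating it, we see that such a solution vanishes somewhere in $[t,t+2\tau|\sigma(t)|]$. If $\sigma(t_1)=0$ and $\sigma\neq0$ on $(t_1,t_2)$, letting $t\downarrow t_1$ gives a contradiction. ∎

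We also need a uniqueness estimate. For a Lipschitz function $z$, the identity $\frac d{dt}|z|_1=\zeta\cdot\dot z$ holds a.e. for every $\zeta\in\operatorname{Sign}z$. Let $\|R-\mathrm{id}\|_1\le\frac12$, and suppose that
$$
\dot r=\phi-Rs,\quad s\in\operatorname{Sign}r,\qquad \dot r'=\phi'-Rs',\quad s'\in\operatorname{Sign}r'.
$$
By monotonicity, we can choose $\zeta\in\operatorname{Sign}(r-r')$ with $\zeta\cdot(s-s')=|s-s'|_1$. Hence
$$
\tfrac d{dt}|r-r'|_1\le|\phi-\phi'|_1-\tfrac12|s-s'|_1. \tag{A.1}
$$

### A.2 The recursion

There is a counter machine which, started with $n$ in its first counter, enters an absorbing state "$+$" exactly when $n\in A$, and an absorbing state "$-$" exactly when $n\in B$ [23]. In each state it tests one counter for zero. Each of the two resulting branches prescribes a new state and changes each counter by $0$ or $\pm1$. We take the initial state to be non-absorbing.

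**Lemma A.2.** *There are a rational $N\times N$ matrix $W$, rational vectors $\xi',\xi''$ and indices $i_\pm$ such that the sequence*
$$
\xi^0=\xi'+2^{-n}\xi'',\qquad\xi^{k+1}=(W\xi^k)^+
$$
*stays in $[0,1]^N$ and has the following property. If the machine enters the state $\pm$, then $\xi^k_{i_\pm}=1$ for all large multiples $k$ of $4$. Otherwise $\xi^k_{i_\pm}=0$ for all $k$.*

**Proof.** Encode the state by indicators $q_a$, and a counter with value $\nu_i$ by $c_i=2^{-\nu_i}$. One step of the machine takes four stages:

1. Compute the zero tests $z_i=(2c_i-1)^+$.
2. For each branch $e$ leaving a state $a$ that tests counter $i$, compute its indicator $b_e=(q_a+z_i-1)^+$ or $b_e=(q_a-z_i)^+$.
3. Compute $c_{e,i}=(c_i+b_e-1)^+=b_ec_i$.
4. Let the new $q_a$ be the sum of $b_e$ over the branches entering $a$. Let the new $c_i$ be $\sum_e\mu_{e,i}c_{e,i}$, where $\mu_{e,i}\in\{\frac12,1,2\}$ encodes the change of the counter.

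Use four blocks of coordinates, each computed from the preceding one in cyclic order. Each block also copies the variables needed later, including a coordinate that represents the constant $1$. All formulas are then homogeneous, so only block $k \bmod 4$ is non-zero at time $k$. Let $i_\pm$ be the coordinates $q_\pm$ of block $0$. ∎

Fix a rational $\rho\in(0,\frac12]$ such that $\lambda=\rho^4$ satisfies $\lambda\|W\|_1\le\frac12$ and $\lambda\|W\|_\infty\le\frac12$. Put $\eta=\lambda/4$ and $t_k=\sum_{j<k}\rho^j$, so that $t_\infty\le2$. The interval $(t_k,t_{k+1})$ is called *phase $k$*.

### A.3 The fast clock

Define the rational number $\gamma>1$ by
$$
(\gamma-1)(1+\rho+\dots+\rho^{10})=(\gamma+1)\rho^{11}. \tag{A.2}
$$
Then $11(\gamma-1)<\gamma+1$. The fast clock is the system in $\mathbb R^{12}$
$$
\dot d=-Ds^d,\qquad s^d\in\operatorname{Sign}d,\qquad (Ds)_i=s_i-\gamma s_{i-1},\quad s_0:=-s_{12}. \tag{A.3}
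$$

Almost everywhere on $\{d_i=0\}$ we have $s_i=\gamma s_{i-1}$, which forces the preceding coordinate to vanish too. So, for a.a. $t$, either $d=0$ and $s^d=0$, or all $d_i\ne0$. In the latter case $\prod_is_is_{i-1}=-1$, and
$$
\tfrac d{dt}|d|_1=\sum_i(\gamma s_is_{i-1}-1)\le11(\gamma-1)-(\gamma+1)<0. \tag{A.4}
$$

For $0\le k\le11$, let $\varsigma^k$ have its first $k$ entries equal to $-1$ and the others equal to $1$. Extend this by $\varsigma^{k+12}=-\varsigma^k$. When $s^d=\varsigma^k$, coordinate $k+1$ (mod $12$) approaches zero at speed $\gamma+1$, and the others recede at speed $\gamma-1$. Put
$$
d_i^0=(\gamma+1)\rho^{i-1}-(\gamma-1)t_{i-1},
$$
so that $d^0_i>0$ for $i<12$ and $d^0_{12}=0$. By (A.2), the solution starting at $d^0$ has $s^d=\varsigma^k$ in phase $k$, and it vanishes from $t_\infty$ on. It is unique, because each crossing of zero is transversal and (A.4) holds.

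### A.4 The registers

Let $r=(r_0,r_1,r_2)\in(\mathbb R^N)^3$, with indices taken mod $3$. Define
$$
(Ry)_j=y_j+\lambda Wy_{j-1},\qquad(Sy)_j=-y_{j-1}.
$$
We identify $g\in\mathbb R^3$ with $(g_0\mathbf 1,g_1\mathbf 1,g_2\mathbf 1)$. Let $g(t)$ be continuous and affine in each phase, and let $h(t)$ be equal to a constant $h^k$ in phase $k$, with the following values.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $g(t_k)$ | $(-1,1,-1)$ | $(-1,0,-1)$ | $(0,1,-1)$ | $(0,1,-1)$ |
| $h^k$ | $(-1,1,-1)$ | $(-1,1,-1)$ | $(1,1,-1)$ | $(1,1,-1)$ |

Extend them by $g(t_{k+4})=\lambda Sg(t_k)$ and $h^{k+4}=Sh^k$. In particular, $g(t_4)=\lambda(1,1,-1)$.

Since $S^3=-\mathrm{id}$, both $\dot g$ and $h$ change sign after twelve phases. The vectors $\varsigma^0,\dots,\varsigma^{11}$ form a basis. Hence there are rational matrices $G,H$ with $\dot g=G\varsigma^k$ and $h=H\varsigma^k$ in every phase $k$. The registers obey
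$$
\dot r=Gs^d-R(s^r-Hs^d),\qquad s^r\in\operatorname{Sign}r. \tag{A.5}
$$
Put $r^0=g(0)-R(\eta\xi^0,0,0)$. Its entries have the strict signs given by $h^0$. Let $\omega_\pm$ be the coordinate $i_\pm$ in layer $0$ of the vector $s^r-Hs^d$.

**Lemma A.3.** *The solution of (A.3), (A.5) starting at $(d^0,r^0)$ is unique and vanishes from $t_\infty$ on. The functions $o_\pm(t)=\int_0^t\omega_\pm$ are $2$-Lipschitz and vanish from $t_\infty$ on. Their maxima $z_\pm$ lie in $[0,\eta]$, and $z_\pm>0$ exactly when the machine enters the state $\pm$.*

**Proof.** Uniqueness follows from (A.1), so it suffices to exhibit a solution. We seek it in the form $r=g-Ry$, where $\dot y+h\in\operatorname{Sign}r$. On $[0,t_4]$ define:

- $y_0=\eta\xi^0$ up to $t_2$, and $y_0=\big(\eta\xi^0-2(t-t_2)\mathbf 1\big)^+$ afterwards. It vanishes by $t_3$, since $\eta\le2\rho^2$.
- $y_1=-\big(\eta\lambda W\xi^0-g_1\mathbf 1\big)^+$ in phase $0$, and $y_1=-\eta\lambda\xi^1$ afterwards.
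- $y_2=0$.

We check the inclusion layer by layer.

In layer $0$, we have $r_0=g_0\mathbf 1-y_0$. This is negative in phases $0$ and $1$, where $\dot y_0+h_0=-1$. It is positive in phase $3$, where $\dot y_0+h_0=1$. In phase $2$, each coordinate has $\dot y_0+h_0=-1$ while $r_0<0$, and $\dot y_0+h_0=1$ once $r_0=0$.

In layer $1$, during phase $0$ we have $r_1=(g_1\mathbf 1-\eta\lambda W\xi^0)^+$. The value $\dot y_1+h_1$ is $1$ where $r_1>0$ and $0$ where $r_1=0$. In phase $1$, $r_1\ge g_1\mathbf 1>0$. In phases $2$ and $3$, $r_1\ge(\lambda-\eta)\mathbf 1>0$. In these three phases $\dot y_1+h_1=1$.

In layer $2$, we have $r_2\le(\eta-\lambda)\mathbf 1<0$ and $\dot y_2+h_2=-1$ throughout.

Thus $y(t_4)=\lambda S(\eta\xi^1,0,0)$. The equations are invariant under $(t,y,r)\mapsto(t_4+\lambda t,\lambda Sy,\lambda Sr)$, so the construction repeats. At time $t_{4k}$, layer $k\bmod3$ of $y$ contains $\eta(-\lambda)^k\xi^k$, and the other layers vanish. We extend $y$ and $r$ by zero after $t_\infty$.

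Finally, $o_\pm$ is the coordinate $i_\pm$ of $y_0$. It vanishes identically if the state $\pm$ is never entered. Otherwise it is positive at $t_{4k}$ for large multiples $k$ of $12$. ∎

By (A.4) and (A.1) with $r'=0$, there is $C_0$ such that $V=C_0|d|_1+|r|_1$ satisfies
$$
\dot V\le-\tfrac12\quad\text{a.e. on }\{V>0\} \tag{A.6}
$$
along every solution of (A.3), (A.5).

### A.5 The full system

We add two memory variables $l=(l_+,l_-)$ and the slow oscillator $(\alpha,\beta)$. Put
$$
\sigma=(\alpha,\beta,v),\qquad v=(d,r,l),\qquad p=\tfrac12(s^\alpha-s^\beta),\qquad q=\tfrac12(s^\alpha+s^\beta),
$$
where $s\in\operatorname{Sign}\sigma$. The system is
$$
\begin{aligned}
\dot d&=-Ds^d+p\,(D\varsigma^0+d^0),\\
\dot r&=Gs^d-R(s^r-Hs^d)+p\,(r^0-G\varsigma^0),\\
\dot l_\pm&=\omega_\pm-s^l_\pm-q,\\
\dot\alpha&=Kp-q-\varepsilon(\dot l_+-\dot l_-),\qquad\dot\beta=Kp+q.
\end{aligned} \tag{A.7}
$$
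The right-hand side is linear in $s$, and $n$ enters only through $r^0$. For rational $K$ and $\varepsilon$, this is therefore a system (5.1) with a rational matrix $M_n=M^0+2^{-n}M^1$ of size $m=3N+16$.

The speed $|\dot v|$ is bounded independently of $n,K,\varepsilon$. In particular, $\dot V\le C_1$ for such a constant $C_1$. Fix an integer $K\ge4C_1+4$. The number $\varepsilon>0$ is chosen last. Unless stated otherwise, all constants below are independent of $n$ and $\varepsilon$.

**The slow oscillator.** For $\beta>0$ we have $\dot\alpha\le-1+O(\varepsilon)$, and for $\alpha>0$ we have $\dot\beta\ge1$. The symmetric inequalities hold for negative values. Hence a non-zero pair $(\alpha,\beta)$ rotates and crosses the axes transversally.

The motion alternates between *loads*, where $p=\pm1$ and $q=0$, and *runs*, where $p=0$ and $q=\pm1$. A load and the following run have the same sign. The velocities of $(\alpha,\beta)$ are $\pm(K,K)+O(\varepsilon)$ and $\pm(-1,1)+O(\varepsilon)$, respectively. Let $T_j$ be the duration of the $j$th complete load, $A_j$ the value of $|\alpha|$ at its end, and $T_j'$ the duration of the following run. Then
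$$
\frac{A_j}{KT_j},\quad\frac{T'_j}{KT_j},\quad\frac{T_{j+1}}{T_j}\quad\text{are all equal to }1+O(\varepsilon). \tag{A.8}
$$
We take $\varepsilon$ so small that these ratios lie in $[\frac12,2]$.

**Lemma A.4.** *Suppose that $(d,r)=0$ at the start of the $j$th load, and that this load is positive.*

1. *During the load, $\dot l=-s^l$. At its end, $(d,r)=T_j(d^0,r^0)$.*
2. *At the end of the following run, $(d,r)=0$ and $|l_\pm+T_jz_\pm|\le|l_\pm^*|$, where $l^*$ is the value of $l$ at the start of the run.*

*For a negative load, the same holds with $\sigma$ replaced by $-\sigma$.*

**Proof.** **1.** Count time from the start of the load, and put $e=\mathbf 1-s^d\ge0$. Then $\dot d=De+d^0$. Since $\dot d_1=e_1+\gamma e_{12}+d_1^0>0$, we get $d_1>0$ and $e_1=0$. By induction, $e_i=0$ for all $i<12$. Finally, $\dot d_{12}=e_{12}\ge0$ vanishes where $d_{12}>0$, so $d_{12}=e_{12}=0$.

Thus $d=td^0$ and $s^d=\varsigma^0$. The pair $r=tr^0$, $s^r=h^0$ solves the second equation of (A.7), and it is the only solution by (A.1). In particular, $\omega_\pm=0$.

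**2.** The run lasts at least $KT_j/2\ge t_\infty T_j$, so the rescaled solution of Lemma A.3 is completed. Let $\tilde o_\pm(t)=T_j\,o_\pm(t/T_j)$. The function $\tilde o_\pm(t)-\max_{[0,t]}\tilde o_\pm$ solves the equation for $l_\pm$ with $q=1$. Indeed, the running maximum has derivative in $[0,2]$ and is constant where this function is negative. This solution starts at $0$ and ends at $-T_jz_\pm$. The scalar case of (A.1) gives the claim. ∎

### A.6 Proof of Theorem 5.2

Put $c=(\alpha+\varepsilon(l_+-l_-),\beta)$, so that $\dot c=(Kp-q,\,Kp+q)$.

**1.** *There is $C_2$ such that every solution with $\inf|\sigma|>0$ satisfies $|v|<C_2|c|$ at some time.*

Since $p$ and $q$ are linear in $\dot c$, we have $\dot v=-M's^v+E\dot c$. Here $E$ is bounded, and $M'$ is the matrix of the first three equations of (A.7) with $p=q=0$. This matrix does not depend on $n$ or $\varepsilon$. It is stable: by (A.6) the pair $(d,r)$ vanishes in finite time, and afterwards $\dot l=-s^l$.

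Take $\delta,\tau$ from Lemma A.1 for $M'$. Suppose that $|c|\le|v|/C_2$ at all times. Then, on an interval $[t,t+\tau|v(t)|]$, the error $E(c(\cdot)-c(t))$ is at most $C|v(t)|/C_2$. For large $C_2$ this is at most $\delta|v(t)|$, so $|v|$ is halved within the interval. Hence $\inf|v|=0$. Since $|\sigma|\le C|v|$, we get $\inf|\sigma|=0$.

**2.** *For small $\varepsilon$, the following holds. If $|v|<C_2|c|$ at some time, then for all large $j$ we have $(d,r)=0$ at the start of the $j$th load and $l=0$ at its end.*

Rescale so that $|c|=1$ at the given time. The first complete load starts after a bounded time, with bounded $v$, and $1/C_3\le T_1\le C_3$. By (A.8), for any fixed $J$ and small enough $\varepsilon$,
$$
1/(2C_3)\le T_j\le2C_3\qquad(j\le J). \tag{A.9}
$$

The $j$th load increases $V$ by at most $C_1T_j$. By (A.6), the following run either brings $V$ to zero or decreases it by at least $KT_j/4\ge(C_1+1)T_j$. Under (A.9), $V$ therefore vanishes at the end of a run after a bounded number of half-turns. At that moment $l$ is still bounded.

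From then on Lemma A.4 applies. Each run increases $|l_\pm|$ by at most $\eta T_j\le T_{j+1}/2$. The next load decreases it by $T_{j+1}$ or brings it to zero. So $l=0$ at the end of a load after a further bounded number of half-turns. By (A.8), the same then holds at the end of every later load.

Both bounds on the number of half-turns are independent of $n$ and $\varepsilon$. We take $J$ larger than their sum and then fix a small rational $\varepsilon$.

**3.** *In the regime of Step 2,*
$$
A_{j+1}=A_j+2\varepsilon\zeta T_j,\qquad\zeta=z_+-z_-. \tag{A.10}
$$

By symmetry, let the $j$th load be positive. It ends with $c=(A_j,0)$. During the run, $c_1+c_2$ is constant. The run ends when $\alpha=0$, and then $c_1=\varepsilon(l_+-l_-)=-\varepsilon\zeta T_j$ by Lemma A.4. At that moment $c_2-c_1=A_j+2\varepsilon\zeta T_j$. This difference is constant during the next load, which ends with $c=(-A_{j+1},0)$. This proves (A.10).

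By (A.8), the number $A_{j+1}/A_j-1$ lies between $\varepsilon\zeta/K$ and $4\varepsilon\zeta/K$. If $\theta_j$ is the time at which the $j$th load ends, we also have $A_j\le|\sigma(\theta_j)|\le CA_j$.

**4.** Let $n\in B$. Then $\zeta<0$ by Lemma A.3. By Steps 1–3, a solution with $\inf|\sigma|>0$ would satisfy $\sigma(\theta_j)\to0$, which is absurd. So $M_n$ is stable, and Lemma A.1 proves assertion 2.

Let $n\in A$. Then $\zeta>0$. Take a solution with $v(0)=0$ and $c(0)\ne0$. By Steps 2 and 3, $A_j$ grows geometrically. By (A.8), $\theta_j\to\infty$ and $\theta_j\le C'A_j$, with a constant $C'$ depending on $n$.

The rescaled solutions $\sigma(\theta_jt)/\theta_j$ are uniformly Lipschitz on $[0,1]$. A subsequence converges to a solution that starts at $0$ and has norm at least $1/C'$ at $t=1$. This proves assertion 1.

The set of $n$ for which the FNOC fails in $(P_{M_n})$ contains $A$ and misses $B$. It is therefore undecidable. ∎
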